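\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Ent}{Ent}

\title{\textbf{The Moser transport map in high dimension:\\ heat flow asymptotics and doubly exponential ill-conditioning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rehman and Friesecke \cite{RF} justify Boltzmann generators by approximating the Moser transport map, and ask whether training towards this map gives numerically invertible flows in high dimension. Here we determine what the Moser map becomes as the dimension $d$ grows. On the torus, under the Hessian bounds which make the Kim--Milman heat flow map bi-Lipschitz, we prove that the mean distance between the two maps is $O((\log d)^4)$, while samples typically travel a distance of order $\sqrt d$. Thus a single Poisson equation reproduces, sample by sample, the output of a diffusion model. The result covers independent molecules at any temperature and arbitrarily coupled torsion angles at high temperature. The proof rests on a backward estimate for the relative Fisher information of two heat flows.

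In the worst case the two maps are very different. For $d$ independent angles in an arbitrarily weak cosine potential, the heat flow map has bounded condition number, but the Lipschitz constants of the Moser map and of its inverse are $\exp(e^{\Theta(d)})$. A normalizing flow with uniformly Lipschitz layers needs exponential depth to approximate it uniformly.
\end{abstract}

\section{Introduction}

The purpose of this paper is to describe the Moser transport map between Boltzmann distributions with many degrees of freedom.

A Boltzmann generator \cite{Noe} is an invertible neural network which pushes a prior $\rho_0$ forward to a Boltzmann distribution $\rho_1$. Since many maps do this, an approximation theory has to select one. Rehman and Friesecke \cite{RF} select the map of Moser \cite{Mo,DM}, which requires only the solution of $-\Delta u=\rho_1-\rho_0$ and of an ordinary differential equation. They prove that it is bi-Lipschitz for positive Lipschitz densities, and they approximate it uniformly by RealNVP flows when the densities are $C^1$. They close by asking whether a training bias towards such a map can give good numerical invertibility in high dimension. Moser's construction also underlies the generative model of \cite{Roz}, and a weighted version on $\R^d$ was recently developed in \cite{CP}.

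The estimates in \cite{DM,RF,CP} depend on upper and lower bounds for the densities or their ratio. For a system with extensive energy these bounds are exponential in the dimension $d$, and $\rho_0$ and $\rho_1$ are almost mutually singular. This leaves two questions:
\begin{itemize}
\item \textbf{Conditioning:} How large are the Lipschitz constants of the Moser map and its inverse when $d$ is large?
\item \textbf{Asymptotic form:} Where does the Moser map send a typical sample? The Poisson equation couples all coordinates, so this is unclear even for independent particles.
\end{itemize}

The first question is answered in Theorem \ref{thm:bad}. For the simplest torsion potential, both constants are doubly exponential in $d$. The same holds for every map within uniform distance $c\sqrt d$ of the Moser map.

The second question is answered by our main result, Theorem \ref{thm:main}. Let $H$ be the map which carries $\rho_0$ to the uniform density along the heat flow, and then carries the uniform density to $\rho_1$ along the reversed heat flow. This is the construction of Kim and Milman \cite{KM}, known in machine learning as the probability flow of a diffusion model \cite{Song,Su}. We prove that the Moser map $T$ satisfies
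\[
\int|T(x)-H(x)|\,\rho_0(x)\,dx\le C(\log d)^4 ,
\]
where $C$ depends only on a Hessian bound for the logarithms of the two heat flows. No independence or symmetry is assumed. It follows that for independent one-dimensional coordinates the Moser map is asymptotically the Brenier map (Corollary \ref{cor}).

The closest earlier work comes from generative modeling. Xu et al.\ \cite{Xu} showed that Poisson flows turn into diffusion models when the number of \emph{auxiliary} dimensions tends to infinity, the data being fixed. The idea that a high-dimensional noisy sample reveals its own noise level, so that a time-independent field can imitate a diffusion model, is developed in \cite{Sun,KPCS,SDM}, and it motivates our proof. In particular, \cite{KPCS} bounds the error in the \emph{law} produced by a stochastic sampler, for data of low intrinsic dimension. Our problem is of a different kind. There are no auxiliary dimensions, the densities have full support, and $T$ and $H$ produce exactly the same law. What has to be compared is the two deterministic maps, and Theorem \ref{thm:bad} rules out any argument based on a Lipschitz bound for the Moser field. We use the stability estimate for heat flow maps of Chewi, Eichinger and Pooladian \cite{CEP}, and supplement it with an estimate that runs backward in time (Proposition \ref{prop:back}). To our knowledge, neither of the two theorems has appeared before.

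\section{Boltzmann distributions in torsion angles}

The configuration space is $\T^d=(\R/2\pi\Z)^d$, $d\ge3$, with Lebesgue measure normalized to have mass one. We write $|x-y|\le\pi\sqrt d$ for the geodesic distance, $W_1$ and $W_2$ for the associated Wasserstein distances, $P_s=e^{s\Delta}$ for the heat semigroup, and
\[
\Lambda=\log d .
\]
All densities are smooth, strictly positive probability densities. For such a density put
\[
\ell_\rho(s)=\max_{x}\|\nabla^2\log P_s\rho(x)\|_{\rm op}.
\]
For $L\ge1$, let $\calD_L$ be the class of densities with
\begin{equation}\label{class}
\sup_{s\ge0}\ell_\rho(s)\le L,\qquad \int_0^\infty\ell_\rho(s)\,ds\le L .
\end{equation}
This class is invariant under $P_s$. The integral condition is the two-sided form of the usual criterion for the heat flow map to be Lipschitz \cite{KM,MS}. Every density lies in some $\calD_L$. What matters is that $L$ can be independent of $d$ for systems with extensive energy.

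\begin{proposition}[Examples with $L$ independent of the dimension]\label{prop:ex}
{\rm a)} For each density $f$ on $\T^n$ there is an $L$ such that $f^{\otimes N}\in\calD_L$ for all $N$.
\\[1mm]
{\rm b)} Let $U(x)=\sum_\alpha\kappa_\alpha[1+\cos(k_\alpha\cdot x-\phi_\alpha)]$ be a finite sum with $k_\alpha\in\Z^d$, and let $\beta>0$ satisfy
\[
\delta:=\beta\,\max_j\sum_\alpha|\kappa_\alpha|\,|k_{\alpha,j}|\,|k_\alpha|_1<\frac1{16}.
\]
Then the Boltzmann distribution $\rho=Z^{-1}e^{-\beta U}$ belongs to $\calD_1$.
\end{proposition}

The condition in b) restricts only the total interaction felt by each angle. It allows chains, lattices, mean-field couplings and disorder. The proof is a standard small-data argument in a Wiener-type norm, in the spirit of \cite{LL}.

\begin{proof}[\bf Proof]
a) The Hessian of $\log(P_sf)^{\otimes N}$ is block diagonal, so $\ell_{f^{\otimes N}}=\ell_f$. Moreover $P_sf\to1$ exponentially fast in $C^2$.

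b) Consider real functions $\varphi_s(x)=\sum_{k\ne0}\hat\varphi_k(s)e^{ik\cdot x}$ with coefficients continuous in $s\ge0$, under the Banach norm
\[
\|\varphi\|=\max_j\sum_k|k_j|\,|k|_1\,a_k(\varphi),\qquad a_k(\varphi)=\sup_{s\ge0}e^{s/2}|\hat\varphi_k(s)| .
\]
Let $\Pi$ denote subtraction of the spatial mean, and set $Q(\varphi,\psi)_s=\int_0^sP_{s-r}\Pi(\nabla\varphi_r\cdot\nabla\psi_r)\,dr$. For $k\in\Z^d\setminus\{0\}$ we have
\[
e^{s/2}\int_0^se^{-|k|^2(s-r)}e^{-r}dr\le\frac1{|k|^2-1/2}\le\frac2{|k|_1}.
\]
Therefore
\[
\|Q(\varphi,\psi)\|\le2\max_j\sum_{l,n}(|l_j|+|n_j|)\sum_i|l_i||n_i|\,a_l(\varphi)a_n(\psi)\le4\|\varphi\|\|\psi\| .
\]
For the term with $|l_j|$ we used $\sum_n|n_i|a_n(\psi)\le\|\psi\|$, and the other term is symmetric. The function $\varphi^0_s=-\beta P_s\Pi U$ has norm at most $\delta$. So $\varphi\mapsto\varphi^0+Q(\varphi,\varphi)$ is a contraction of the ball of radius $2\delta$. Its fixed point satisfies $\sum_k|k|^2a_k(\varphi)\le d\|\varphi\|<\infty$, and is thus a classical solution of $\partial_s\varphi=\Delta\varphi+\Pi|\nabla\varphi|^2$. After multiplication by a function of $s$, $e^{\varphi_s}$ solves the heat equation with datum $\rho$. Hence $\nabla^2\log P_s\rho=\nabla^2\varphi_s$. Bounding the operator norm by the largest absolute row sum gives $\ell_\rho(s)\le2\delta e^{-s/2}$.
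\end{proof}

\section{The Moser map and the heat flow map}

From now on $C$ and $c$ denote positive constants which, unless stated otherwise, depend only on $L$.

\subsection{The Moser map}

Given $\rho_0$ and $\rho_1$, define
\begin{equation}\label{moser}
\rho_t=(1-t)\rho_0+t\rho_1,\qquad-\Delta u=\rho_1-\rho_0,\qquad v_t=\frac{\nabla u}{\rho_t}.
\end{equation}
Let $\Phi_t$ be the flow of $v_t$. By the continuity equation, $(\Phi_t)_\sharp\rho_0=\rho_t$. The Moser map is $T=\Phi_1$. Its link with the heat equation is the formula
\begin{equation}\label{green}
\nabla u=\int_0^\infty\bigl(\nabla P_s\rho_1-\nabla P_s\rho_0\bigr)\,ds .
\end{equation}
If both densities are even in each coordinate, then so is $u$. In that case $u$ solves the Neumann problem on the box $[0,\pi]^d$, and $T$ restricts to the Moser map of the box, defined as in \cite{RF}. On the box the geodesic distance is the Euclidean one. Our results therefore apply to boxes as well.

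\subsection{The heat flow map}

For $\rho\in\calD_L$ put $b_s=\nabla\log P_s\rho$, and let $Y^\rho_{s,r}$ be the flow defined by
\[
\partial_rY^\rho_{s,r}=-b_r(Y^\rho_{s,r}),\qquad Y^\rho_{s,s}={\rm id}\qquad(s,r\ge0).
\]
It pushes $P_s\rho$ forward to $P_r\rho$. By Gronwall's lemma, it and its inverse are $e^L$-Lipschitz. Both $b_s$ and $\log P_s\rho$ vanish somewhere, so
\begin{equation}\label{sup}
|b_s|\le\pi\sqrt d\,\ell_\rho(s),\qquad|\log P_s\rho|\le\pi^2Ld .
\end{equation}
Hence $K_\rho=\lim_{r\to\infty}Y^\rho_{0,r}$ exists as a uniform limit. It is a homeomorphism, and
\begin{equation}\label{K}
(K_\rho)_\sharp\rho=1,\qquad\Lip K_\rho,\ \Lip K_\rho^{-1}\le e^L,\qquad K_{P_s\rho}\circ Y^\rho_{0,s}=K_\rho .
\end{equation}
The \emph{heat flow map} from $\rho_0$ to $\rho_1$ is
\[
H=K_{\rho_1}^{-1}\circ K_{\rho_0}.
\]

We recall some standard facts about $\Ent(p|q)=\int p\log(p/q)$ and $I(p|q)=\int|\nabla\log(p/q)|^2p$. For $r>0$,
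\begin{equation}\label{bruijn}
\int_r^\infty I(P_sp|P_sq)\,ds=\Ent(P_rp|P_rq)\le\frac{W_2(p,q)^2}{4r}.
\end{equation}
The equality is de Bruijn's identity. The inequality follows from joint convexity of $\Ent$, because two heat kernels centered at $x$ and $y$ have relative entropy at most $|x-y|^2/4r$. The uniform measure on $\T^d$ satisfies the logarithmic Sobolev inequality $\Ent(p|1)\le\frac12I(p|1)$; see \cite{We} and \cite[Chapter 5]{BGL}. Consequently $\Ent(P_sp|1)\le e^{-2s}\Ent(p|1)$, and under the uniform measure a $1$-Lipschitz function deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2}$.

\begin{lemma}[Basic estimates]\label{lem:basic}
Let $\rho\in\calD_L$.
\\[1mm]
{\rm a)} If $F$ is $1$-Lipschitz, then $\rho(\{|F-\int F\rho|>r\})\le2e^{-cr^2}$.
\\[1mm]
{\rm b)} If $|s-r|\le1/d$, then $|b_s-b_r|\le C$ everywhere.
\\[1mm]
{\rm c)} $\int_\Lambda^\infty\int|b_s|\,P_s\rho\,dx\,ds\le Cd^{-1/2}$.
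\end{lemma}

\begin{proof}[\bf Proof]
For a), apply the concentration bound for the uniform measure to $F\circ K_\rho^{-1}$.

For b), note that $|\partial_s\log P_s\rho|=\bigl|\nabla\cdot b_s+|b_s|^2\bigr|\le Cd$. So $F=\log P_s\rho-\log P_r\rho$ satisfies $|F|\le C$ and $\|\nabla^2F\|_{\rm op}\le2L$. Taylor's formula along a unit vector gives $|\nabla F|\le2\sup|F|+L$.

For c), use the Cauchy--Schwarz inequality and de Bruijn's identity on each interval $[\Lambda+n,\Lambda+n+1]$. By \eqref{sup}, the integral is at most $\sum_{n\ge0}\Ent(P_{\Lambda+n}\rho|1)^{1/2}\le C\sqrt d\,e^{-\Lambda}$.
\end{proof}

\section{Ill-conditioning of the Moser map}

We first show that no bound resembling \eqref{K} holds for the Moser map, even without interactions.

\begin{theorem}[Doubly exponential Lipschitz constants]\label{thm:bad}
Let $\kappa>0$, $f(y)=Z^{-1}e^{\kappa\cos y}$, $\rho_0=1$ and $\rho_1=f^{\otimes d}$, on $\T^d$ or on $[0,\pi]^d$. There are $c,C,d_0>0$, depending only on $\kappa$, such that for $d\ge d_0$ the following hold.
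\\[1mm]
{\rm a)} Both $\Lip T$ and $\Lip T^{-1}$ lie between $\exp(e^{cd})$ and $\exp(e^{Cd})$, whereas $\Lip H$ and $\Lip H^{-1}$ are at most $e^{2\kappa}$.
\\[1mm]
{\rm b)} Every map $F$ with $\sup|F-T|\le c\sqrt d$ satisfies $\Lip F\ge\exp(e^{cd})$. If such an $F$ is a composition of $M$-Lipschitz layers, $M>1$, then it has at least $e^{cd}/\log M$ layers.
\end{theorem}

The mechanism is that some saddle points of $u$ are exponentially more likely under an intermediate density $P_s\rho_1$ than under either endpoint. Near such a point the numerator of $v_t$ is large by \eqref{green}, and the denominator is not.

\begin{proof}[\bf Proof]
The map $H^{-1}$ acts on each coordinate by an increasing map with derivative $f\in[e^{-2\kappa},e^{2\kappa}]$, which gives the bounds for $H$. By Proposition \ref{prop:ex} a) and \eqref{sup}, the first two derivatives of $P_s\rho_1$ are bounded by $e^{Cd}\ell_f(s)$, and $\rho_t\ge e^{-Cd}$. Thus $\Lip v_t\le e^{Cd}$, and Gronwall's lemma gives the upper bounds for $T$ and $T^{-1}$.

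For the lower bounds write $f_s=P_sf$. On $[0,\pi]$ the function $-f_s'$ solves the heat equation with zero boundary values, and its initial value is $\kappa f\sin y$. The maximum principle gives
\begin{equation}\label{mono}
-f_s'(y)\ge\kappa(\min f)\,e^{-s}\sin y\qquad(0\le y\le\pi).
\end{equation}
In particular $h_+(s)=\log f_s(0)$ and $h_-(s)=-\log f_s(\pi)$ are positive. Jensen's inequality gives $Z>1$, so
\[
\frac{h_+(0)}{h_-(0)}=\frac{\kappa-\log Z}{\kappa+\log Z}<1 .
\]
On the other hand $f_s(y)=1+ae^{-s}\cos y+O(e^{-4s})$ with $a>0$, so $h_+(s)/h_-(s)\to1$ as $s\to\infty$. We can therefore choose $s_0>0$ and $\alpha\in(0,1)$ with
\[
\frac{h_+(0)}{h_-(0)}<\frac{1-\alpha}\alpha<\frac{h_+(s_0)}{h_-(s_0)} .
\]
This says that $\alpha\log f_s(0)+(1-\alpha)\log f_s(\pi)$ is negative at $s=0$ and positive at $s=s_0$.

Let $n=\lfloor\alpha d\rfloor$. For $y,z\in[0,\pi]$ let $x(y,z)$ be the point whose first $n$ coordinates equal $y$ and whose other coordinates equal $z$. By continuity there are $\gamma,\eta\in(0,1)$, independent of $d$, such that for large $d$
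\begin{equation}\label{gap}
\rho_1(x(y,z))\le1,\quad P_s\rho_1(x(y,z))\ge e^{2\gamma d}\qquad\text{if }y\le\eta,\ z\ge\pi-\eta,\ s\in[s_0,s_0+\eta].
\end{equation}
By \eqref{green},
\[
-\partial_ju(x)=\int_0^\infty P_s\rho_1(x)\,\frac{-f_s'(x_j)}{f_s(x_j)}\,ds .
\]
By \eqref{mono} the integrand is nonnegative on the box. At the points in \eqref{gap} we have $\rho_t\le1$. Keeping only $s\in[s_0,s_0+\eta]$, we find at these points, for large $d$,
\begin{equation}\label{fast}
-(v_t)_j\ge ce^{2\gamma d}\sin x_j\ge2e^{\gamma d}\sin x_j\qquad(0\le t\le1).
\end{equation}

Permutation and reflection symmetry show that the flow preserves the segments $\{x(0,z)\}$ and $\{x(y,\pi)\}$ and fixes $x^*=x(0,\pi)$. Start at $x'=x(0,\pi-\xi_0)$, where $\xi_0=\eta\exp(-e^{\gamma d})$, and write $\Phi_t(x')=x(0,\pi-\xi_t)$. Then $\xi_t$ is nondecreasing, and \eqref{fast} gives $\dot\xi_t\ge e^{\gamma d}\xi_t$ as long as $\xi_t\le\eta$. Hence $\xi_1\ge\eta$, that is,
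\[
|x'-x^*|=\eta\sqrt{d-n}\,\exp(-e^{\gamma d}),\qquad|T(x')-T(x^*)|\ge\eta\sqrt{d-n}.
\]
So $\sup|F-T|\le\frac14\eta\sqrt{d-n}$ implies $\Lip F\ge\frac12\exp(e^{\gamma d})$. This proves b), and the choice $F=T$ gives the lower bound for $T$. For $T^{-1}$, run the flow backward from $x(\xi_0,\pi)$. By \eqref{fast}, the first $n$ coordinates increase to at least $\eta$, and the same conclusion follows.
\end{proof}

\section{Asymptotic form of the Moser map}

By Theorem \ref{thm:bad}, the uniform distance between $T$ and $H$ can be of order $\sqrt d$. We now show that their mean distance is polylogarithmic. Formula \eqref{green} expresses $\nabla u(x)$ as a signed mixture of the scores $\nabla\log P_s\rho_i(x)$, with weights $P_s\rho_i(x)$. We shall see that all densities for which $x$ is a typical point have nearly the same score at $x$. Hence $\nabla u$ is nearly tangent to the trajectories of the heat flows, along which the maps $K$ are constant.

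\subsection{Stability of the heat flow map}

Part b) of the next lemma is a torus version of \cite[Theorem 3.5]{CEP}, and we follow the idea of that proof. Part a) is a routine consequence of concentration.

\begin{lemma}[Stability in the Wasserstein distance]\label{lem:stab}
Let $p,q\in\calD_L$. Then
\\[1mm]
{\rm a)} $W_2(p,q)\le W_1(p,q)+C\sqrt\Lambda$;
\\[1mm]
{\rm b)} $\int|K_p-K_q|\,p\le C\Lambda\,(1+W_2(p,q))$.
\end{lemma}

\begin{proof}[\bf Proof]
a) By Lemma \ref{lem:basic} a) there is $R=C\sqrt\Lambda$ such that, under $p$ and under $q$, a $1$-Lipschitz function deviates from its mean by more than $R$ with probability less than $1/d$. Let $A$ be closed with $p(A)\ge1/d$, and put $F={\rm dist}(\cdot,A)$. Then $\int Fp\le R$, so $\int Fq\le R+W_1$. With $r=W_1+2R$ it follows that $q(F\le r)\ge1-1/d$. Thus $p(A)\le q({\rm dist}(\cdot,A)\le r)+1/d$ for every closed set $A$. By Strassen's theorem \cite{St}, this inequality implies the existence of a coupling $(X,X')$ of $p$ and $q$ such that $|X-X'|>r$ has probability at most $1/d$. Hence $W_2^2\le r^2+\pi^2$.

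b) Write $I(s)=I(P_sp|P_sq)$. Gronwall's lemma gives
\[
|Y^p_{0,\Lambda}(x)-Y^q_{0,\Lambda}(x)|\le e^L\int_0^\Lambda\Bigl|\nabla\log\frac{P_sp}{P_sq}\Bigr|\bigl(Y^p_{0,s}(x)\bigr)\,ds .
\]
The $p$-mean of the right side is at most $e^L\int_0^\Lambda I(s)^{1/2}ds$. The interval $[0,1/d]$ contributes at most $C$ by \eqref{sup}. By \eqref{bruijn} and Cauchy--Schwarz, $\int_r^{2r}I^{1/2}\le W_2/2$, and $C\Lambda$ such intervals cover $[1/d,\Lambda]$. Next, $\int|K_p-Y^p_{0,\Lambda}|\,p\le C$ by Lemma \ref{lem:basic} c). Likewise the $2e^L$-Lipschitz function $|K_q-Y^q_{0,\Lambda}|$ has $q$-mean at most $C$, hence $p$-mean at most $C+2e^LW_2$. Adding the three bounds proves b).
\end{proof}

\subsection{A backward estimate for the relative Fisher information}

We also need to know that nearby densities have nearby scores. The known regularization estimate \cite[Lemma 3.6]{CEP} bounds the relative Fisher information at time $\sigma$ by the Wasserstein distance at time $0$. We will only know the distance at time $\sigma$, which can be much smaller. The next result shows that this suffices, at the price of a logarithm. The proof applies the logarithmic convexity method for backward uniqueness \cite{AN,BT} to the difference of the two scores, in the frame moving with one of the heat flows.

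\begin{proposition}[Fisher information and Wasserstein distance at equal times]\label{prop:back}
For $p,q\in\calD_L$ and $0<\sigma\le1$,
\[
I(P_\sigma p|P_\sigma q)^{1/2}\le\frac{C\Lambda}\sigma\bigl(1+W_2(P_\sigma p,P_\sigma q)\bigr).
\]
\end{proposition}

\begin{proof}[\bf Proof]
Let $\varphi=\log P_sp$, $\psi=\log P_sq$ and $g=\nabla\varphi-\nabla\psi$. Norms and inner products are those of $L^2(P_sp)$. Introduce the operators
\[
D=\partial_s-\nabla\varphi\cdot\nabla,\qquad\calL=\Delta+\nabla\varphi\cdot\nabla,
\]
which act componentwise on vector fields. Integration by parts shows that
\[
\frac d{ds}\int F\,P_sp=\int(DF)\,P_sp,\qquad\langle\calL F,G\rangle=-\sum_j\langle\partial_jF,\partial_jG\rangle .
\]
Both $\varphi$ and $\psi$ solve $\partial_s\chi=\Delta\chi+|\nabla\chi|^2$. Taking gradients and subtracting, we get $\partial_sg=\Delta g+2(\nabla\varphi\cdot\nabla)g+2(\nabla^2\psi)g$. Equivalently,
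\[
Dg=\calL g+R,\qquad R=2(\nabla^2\psi)g,\qquad\|R\|\le2L\|g\| .
\]

Put $I(s)=\|g\|^2=I(P_sp|P_sq)$. We may assume $I(\sigma)\ge1$. Then $p\ne q$, and $I(s)>0$ for all $s$ because $P_s$ is injective. Let $E(s)=\sum_j\|\partial_jg\|^2$ and $\nu=E/I$. From the commutation rule $D\partial_jg=\partial_jDg+\sum_k(\partial_j\partial_k\varphi)\,\partial_kg$ we obtain
\[
I'=2\langle g,Dg\rangle=-2E+2\langle g,R\rangle,\qquad E'\le-2\langle\calL g,Dg\rangle+2LE .
\]
The field $z=\calL g+\nu g$ is orthogonal to $g$, so $\langle z,Dg\rangle=\|z\|^2+\langle z,R\rangle\ge-\frac14\|R\|^2$. Hence
\[
I\nu'=E'-\nu I'\le-2\langle z,Dg\rangle+2LE\le2L^2I+2LE .
\]
In terms of $M=\nu+L$ we have shown the dimension-free inequalities
\begin{equation}\label{freq}
M'\le2LM,\qquad|(\log I)'+2M|\le6L .
\end{equation}

The first gives $M(s)\ge e^{-2L}M(\sigma)$ on $[0,\sigma]$. Integrate the second over this interval, and recall that $I(0)\le Cd$ by \eqref{sup}. This yields
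\[
2\sigma e^{-2L}M(\sigma)-6L\le\log I(0)-\log I(\sigma)\le C\Lambda .
\]
Thus $M(\sigma)\le C\Lambda/\sigma$. Set $r=\sigma/\Lambda\le1$. On $[\sigma,\sigma+2r]$, \eqref{freq} gives first $M\le C/r$ and then $I\ge cI(\sigma)$. Finally apply \eqref{bruijn} to the pair $P_\sigma p$, $P_\sigma q$:
\[
c\,r\,I(\sigma)\le\int_{\sigma+r}^{\sigma+2r}I(s)\,ds\le\frac{W_2(P_\sigma p,P_\sigma q)^2}{4r}.\qedhere
\]
\end{proof}

\subsection{Typical trajectories}

Fix $\rho_0,\rho_1\in\calD_L$. A \emph{label} is a pair $\theta=(i,s)\in\{0,1\}\times[0,\infty)$. We write
\[
\mu_\theta=P_s\rho_i,\qquad b_\theta=\nabla\log\mu_\theta,\qquad K_\theta=K_{\mu_\theta},\qquad Y^i=Y^{\rho_i},\qquad\omega(s)=\max(1,1/s).
\]
A point need not determine its label: a heat flow may move slowly, and the two heat flows may meet. The next result says that a typical point nevertheless determines the values of $b_\theta$ and $K_\theta$, up to a small error.

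\begin{proposition}[Consistency at typical points]\label{prop:typ}
There are compact sets $G_0,G_1$ with $\rho_i(G_i)\ge1-d^{-2}$ and a number $B$ with $1\le B\le C\Lambda^{3/2}$ such that the sets $A_{(i,s)}=Y^i_{0,s}(G_i)$ have the following property. Let $\theta=(i,s)$ and $\theta'=(i',s')$ with $s,s'\le\Lambda+1$. If $x\in A_\theta$, $y\in A_{\theta'}$ and $|x-y|\le1$, then
\begin{align}
|K_\theta(x)-K_{\theta'}(y)|&\le B,\label{Kclose}\\
|b_\theta(x)-b_{\theta'}(y)|&\le B\max(\omega(s),\omega(s'))\qquad\text{if }s,s'>0.\label{bclose}
\end{align}
\end{proposition}

\begin{proof}[\bf Proof]
Call $(i,s)$ a grid label if $s\in d^{-1}\Z\cap[0,\Lambda+2]$. There are at most $Cd^2$ of them. To each ordered pair $\theta,\theta'$ of grid labels associate three functions: $|K_\theta-K_{\theta'}|$, $|b_\theta-b_{\theta'}|$, and a $1$-Lipschitz Kantorovich potential $F_{\theta\theta'}$, for which $\int F_{\theta\theta'}(\mu_\theta-\mu_{\theta'})=W_1(\mu_\theta,\mu_{\theta'})$. This gives a family $\mathcal F$ of at most $Cd^4$ functions, all $C$-Lipschitz. Let $G_i$ be the set of points $z$ such that
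\begin{equation}\label{typ}
\Bigl|F(Y^i_{0,s}(z))-\int F\mu_{(i,s)}\Bigr|\le C_0\sqrt\Lambda\qquad\text{for all }F\in\mathcal F\text{ and all grid labels }(i,s).
\end{equation}
By Lemma \ref{lem:basic} a) and a union bound, $\rho_i(G_i)\ge1-d^{-2}$ if $C_0=C_0(L)$ is large enough.

Now let $x,y,\theta,\theta'$ be as in the statement. Round $s$ and $s'$ up to the grid, and move $x$ and $y$ along their respective flows to the new times. By \eqref{K} this leaves $K_\theta(x)$ and $K_{\theta'}(y)$ unchanged. By \eqref{class}, \eqref{sup} and Lemma \ref{lem:basic} b), it changes $x$, $y$, $b_\theta(x)$ and $b_{\theta'}(y)$ by at most $C$. It does not increase $\omega(s)$ or $\omega(s')$. So it suffices to treat grid labels under the weaker assumption $|x-y|\le C$.

Applying \eqref{typ} to $F_{\theta\theta'}$ at both points gives
\[
W_1(\mu_\theta,\mu_{\theta'})\le F_{\theta\theta'}(x)-F_{\theta\theta'}(y)+2C_0\sqrt\Lambda\le C\sqrt\Lambda .
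\]
By Lemma \ref{lem:stab} a), also $W_2(\mu_\theta,\mu_{\theta'})\le C\sqrt\Lambda$. Using \eqref{typ} again, and then Lemma \ref{lem:stab} b), we get
\[
|K_\theta(x)-K_{\theta'}(y)|\le|K_\theta(x)-K_{\theta'}(x)|+C\le\int|K_\theta-K_{\theta'}|\,\mu_\theta+C\sqrt\Lambda\le C\Lambda^{3/2}.
\]
In the same way, $|b_\theta(x)-b_{\theta'}(y)|\le I(\mu_\theta|\mu_{\theta'})^{1/2}+C\sqrt\Lambda$. Put $\sigma=\min(1,s,s')$. Proposition \ref{prop:back}, applied to $p=P_{s-\sigma}\rho_i$ and $q=P_{s'-\sigma}\rho_{i'}$, bounds this by $C\Lambda^{3/2}/\sigma$.
\end{proof}

\subsection{Main result}

\begin{theorem}[The Moser map is asymptotically the heat flow map]\label{thm:main}
For every $L\ge1$ there is a constant $C$ such that, for all $d\ge3$ and all $\rho_0,\rho_1\in\calD_L$ on $\T^d$, the Moser map $T$ and the heat flow map $H$ from $\rho_0$ to $\rho_1$ satisfy
\[
\int_{\T^d}|T(x)-H(x)|\,\rho_0(x)\,dx\le C(\log d)^4 .
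\]
\end{theorem}

For comparison, if $\rho_0=g^{\otimes N}$ and $\rho_1=f^{\otimes N}$ with $f\ne g$, every transport map has mean displacement at least $\sqrt N\,W_1(g,f)$. In this case $H$ moves each molecule separately, so the theorem also shows that the Moser map decouples as $N\to\infty$.

\begin{proof}[\bf Proof]
Let $X_0$ have law $\rho_0$, and put $X_t=\Phi_t(X_0)$. Since $X_t$ has law $\rho_t$, every Borel function $F\ge0$ satisfies
\begin{equation}\label{occ}
\E\int_0^1\frac{F(X_t)}{\rho_t(X_t)}\,dt=\int F\,dx .
\end{equation}
This identity takes the place of a lower bound on $\rho_t$.

\medskip\noindent
\emph{Step 1: Removing the atypical part of the field.} Let $A_\theta$ and $B$ be as in Proposition \ref{prop:typ}. For $x\in\T^d$ define a finite measure $\pi_x$ on the labels by
\[
\int h\,d\pi_x=\sum_{i=0}^1\int_{1/d}^\Lambda h(i,s)\,{\bf 1}_{A_{(i,s)}}(x)\,\mu_{(i,s)}(x)\,ds .
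\]
Let $\eps_\theta=+1$ if $i=1$ and $\eps_\theta=-1$ if $i=0$. Define the bounded Borel functions
\[
J(x)=\int\eps_\theta\,b_\theta(x)\,d\pi_x,\qquad m(x)=\int\eps_\theta\,d\pi_x,\qquad w(x)=\int\omega(s)\,d\pi_x .
\]
By \eqref{green}, the remainder $V=\nabla u-J$ collects the contributions of $s<1/d$, of $x\notin A_\theta$, and of $s>\Lambda$. We bound the first two by \eqref{sup} and $\mu_\theta(A_\theta)\ge1-d^{-2}$, and the third by Lemma \ref{lem:basic} c). This gives
\begin{equation}\label{mass}
\int|V|\le C\sqrt d\,(d^{-1}+\Lambda d^{-2})+Cd^{-1/2}\le Cd^{-1/2},\qquad\int w\le2\int_{1/d}^\Lambda\omega\le4\Lambda .
\end{equation}
Call a trajectory \emph{good} if
\begin{equation}\label{good}
X_0\in G_0,\qquad X_1\in G_1,\qquad\int_0^1\frac{|V(X_t)|}{\rho_t(X_t)}\,dt\le\frac14 .
\end{equation}
By \eqref{occ}, \eqref{mass} and Markov's inequality, the other trajectories have probability at most $Cd^{-1/2}$. Since $|T-H|\le\pi\sqrt d$, they contribute at most $C$ to the integral in the theorem.

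\medskip\noindent
\emph{Step 2: Cutting a trajectory into few pieces.} Fix a good trajectory, and consider the continuous nondecreasing function
\[
\tau(t)=B\int_0^t\frac{w(X_{t'})}{\rho_{t'}(X_{t'})}\,dt' .
\]
Divide $[0,1]$ into $n=\lfloor4\tau(1)\rfloor+1$ consecutive closed intervals, on each of which $\tau$ increases by at most $1/4$. The number $n$ is defined for every trajectory, and by \eqref{occ} and \eqref{mass},
\begin{equation}\label{count}
\E\,n\le16B\Lambda+1 .
\end{equation}
Call a pair $(t,\theta)$ \emph{admissible} if $\theta=(i,s)$ with $0\le s\le\Lambda$ and $X_t\in A_\theta$. We then also call $t$ admissible. The admissible pairs form a compact set, which contains $(0,(0,0))$ and $(1,(1,0))$. The measure $\pi_{X_t}$ is carried by the labels admissible at time $t$.

\medskip\noindent
\emph{Step 3: On each piece the trajectory follows a heat flow.} Let $Q$ be one of the intervals, and suppose that it contains an admissible time. We claim that there is a point $k_Q\in\T^d$ with
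\begin{equation}\label{piece}
|K_\theta(X_t)-k_Q|\le B\qquad\text{for all admissible }(t,\theta)\text{ with }t\in Q .
\end{equation}
Among these pairs choose $(t_*,\theta_*)$, $\theta_*=(i_*,s_*)$, with $s_*$ \emph{maximal}. Put $k_Q=K_{\theta_*}(X_{t_*})$.

If $s_*\le1/d$, then $\pi_{X_t}=0$ and so $J(X_t)=0$ for all $t\in Q$. Then $|X_t-X_{t_*}|\le1/4$ by \eqref{good}, and \eqref{Kclose} gives the claim.

Suppose now that $s_*>1/d$. By maximality, for $t\in Q$,
\begin{equation}\label{max}
\omega(s_*)\le\omega(s)\qquad\text{for $\pi_{X_t}$-almost every label }(i,s).
\end{equation}
In particular $|m(X_t)|\le w(X_t)/\omega(s_*)$. Define
\[
r(t)=s_*-\int_{t_*}^t\frac{m(X_{t'})}{\rho_{t'}(X_{t'})}\,dt'\qquad(t\in Q).
\]
Then $|r(t)-s_*|\le1/(4B\omega(s_*))\le\frac14\min(1,s_*)$. Hence $0<r(t)\le\Lambda+1$ and $\omega(r(t))\le2\omega(s_*)$. Put $\theta(t)=(i_*,r(t))$ and $\tilde X_t=Y^{i_*}_{s_*,r(t)}(X_{t_*})$. This Lipschitz curve is a heat flow trajectory, traversed with variable speed and direction. It satisfies
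\[
\tilde X_t\in A_{\theta(t)},\qquad K_{\theta(t)}(\tilde X_t)=k_Q,\qquad\frac d{dt}\tilde X_t=\frac{m(X_t)}{\rho_t(X_t)}\,b_{\theta(t)}(\tilde X_t)\quad\text{for almost every }t .
\]
Lift $X$ and $\tilde X$ to $\R^d$ so that they agree at $t_*$. Then, for almost every $t\in Q$,
\[
\rho_t(X_t)\,\frac d{dt}(X_t-\tilde X_t)=V(X_t)+\int\eps_\theta\bigl[b_\theta(X_t)-b_{\theta(t)}(\tilde X_t)\bigr]\,d\pi_{X_t}(\theta).
\]
As long as $|X_t-\tilde X_t|\le1$, \eqref{bclose} and \eqref{max} bound the bracket by $2B\omega(s)$. The right side then has norm at most $|V(X_t)|+2Bw(X_t)$. Integrating from $t_*$ in either direction gives
\[
|X_t-\tilde X_t|\le\tfrac14+2\cdot\tfrac14<1 .
\]
By continuity this bound holds on all of $Q$. Now \eqref{piece} follows from \eqref{Kclose}, applied to $X_t\in A_\theta$ and $\tilde X_t\in A_{\theta(t)}$.

\medskip\noindent
\emph{Step 4: Joining the pieces.} List the intervals which contain an admissible time, in their natural order. The first contains $0$ and the last contains $1$. Let $Q,Q'$ be neighbors in this list, let $t$ be the last admissible time in $Q$, and let $t'$ be the first in $Q'$. No time in $(t,t')$ is admissible, so $J$ vanishes along this part of the trajectory. Thus $|X_t-X_{t'}|\le1/4$ by \eqref{good}. By \eqref{Kclose} and \eqref{piece}, $|k_Q-k_{Q'}|\le3B$. Summing, and using \eqref{piece} at the times $0$ and $1$, we obtain
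\[
|K_{\rho_1}(X_1)-K_{\rho_0}(X_0)|\le3Bn .
\]
Since $K_{\rho_1}^{-1}$ is $e^L$-Lipschitz, every good trajectory satisfies $|T(X_0)-H(X_0)|\le3e^LBn$. With Step 1 and \eqref{count} we conclude that
\[
\E\,|T(X_0)-H(X_0)|\le C+3e^LB(16B\Lambda+1)\le C\Lambda^4 .\qedhere
\]
\end{proof}

Two exact properties of heat flow maps now pass to the Moser map in approximate form.

\begin{corollary}[Asymptotic optimality and transitivity]\label{cor}
{\rm a)} Let $f\ne g$ be even densities on $\T^1$, and consider $\rho_0=g^{\otimes d}$ and $\rho_1=f^{\otimes d}$ on $[0,\pi]^d$. Then the mean distance between the Moser map and the Brenier map is at most $C(\log d)^4$, and
\[
1\le\frac{\int|T(x)-x|^2\rho_0}{W_2(\rho_0,\rho_1)^2}\le1+\frac{C(\log d)^4}{\sqrt d},
\]
where $C$ depends only on $f$ and $g$.
\\[1mm]
{\rm b)} Let $p_0,p_1,p_2\in\calD_L$, and let $T_{ij}$ be the Moser map from $p_i$ to $p_j$. Then
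\[
\int|T_{12}\circ T_{01}-T_{02}|\,p_0\le C(\log d)^4 .
\]
\end{corollary}

For densities near the uniform one, Moser's equation is the linearization of the optimal transport problem, as recalled in \cite{RF}. Part a) gives near-optimality in the opposite regime, where the two densities are almost mutually singular.

\begin{proof}[\bf Proof]
a) The map $H$ acts on each coordinate by an increasing homeomorphism of $[0,\pi]$. It is therefore the gradient of a convex function, and so it is the Brenier map. Apply Proposition \ref{prop:ex} a) and Theorem \ref{thm:main}, noting that means over the box and over the torus agree by symmetry. For the costs, use $|T-x|^2-|H-x|^2\le2\pi\sqrt d\,|T-H|$ and $W_2(\rho_0,\rho_1)^2=d\,W_2(g,f)^2$.

b) The heat flow maps satisfy $H_{12}\circ H_{01}=H_{02}$. Hence the integrand is at most
\[
|T_{12}-H_{12}|\circ T_{01}+e^{2L}|T_{01}-H_{01}|+|H_{02}-T_{02}| .
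\]
Since $(T_{01})_\sharp p_0=p_1$, Theorem \ref{thm:main} applies to each term.
\end{proof}

\section{Discussion and Conclusions}

On the class $\calD_L$, the Moser map and the heat flow map agree on typical samples up to a polylogarithmic error, although their worst-case conditioning can differ by a double exponential. For the question raised in \cite{RF}, this means that the choice of norm is decisive. A bias which forces a flow to be uniformly close to the Moser map destroys worst-case numerical invertibility, even for independent angles. Closeness in the mean is compatible with a bounded condition number, and it is attained by the heat flow map, which transports exactly. The Moser map also need not avoid the difficulty of learning a diffusion model: a flow which approximates one of the two maps in the mean approximates the other.

Our results have limitations. They concern tori and boxes, and we have not treated general smooth domains or Gaussian priors on $\R^d$. Condition \eqref{class} excludes unregularized Coulomb and Lennard-Jones singularities, and we do not expect it to hold uniformly in $d$ across a phase transition. Finally, Theorem \ref{thm:main} is an asymptotic statement. We have optimized neither the constant nor the exponent $4$, and we do not know whether the mean distance between the two maps stays bounded as $d\to\infty$.

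\begin{thebibliography}{KPCS26}
\small
\bibitem[AN67]{AN} S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} 20 (1967).
\bibitem[BGL14]{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[BT73]{BT} C. Bardos and L. Tartar. Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines. \emph{Arch. Rational Mech. Anal.} 50 (1973).
\bibitem[CEP26]{CEP} S. Chewi, K. Eichinger and A.-A. Pooladian. Near-Lipschitz stability of the Kim--Milman flow map. arXiv:2606.23383.
\bibitem[CP26]{CP} L.-P. Chaintron and M. Picco. A Dacorogna--Moser construction of transport maps on $\R^d$ with application to geodesics on the space of couplings. arXiv:2607.23241.
\bibitem[DM90]{DM} B. Dacorogna and J. Moser. On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7 (1990).
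\bibitem[KM12]{KM} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.} 354 (2012).
\bibitem[KPCS26]{KPCS} Z. Kadkhodaie, A.-A. Pooladian, S. Chewi and E. P. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639.
\bibitem[LL11]{LL} Z. Lei and F. Lin. Global mild solutions of Navier--Stokes equations. \emph{Comm. Pure Appl. Math.} 64 (2011).
\bibitem[Mos65]{Mo} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120 (1965).
\bibitem[MS23]{MS} D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. arXiv:2201.01382.
\bibitem[NOKW19]{Noe} F. No\'e, S. Olsson, J. K\"ohler and H. Wu. Boltzmann generators: sampling equilibrium states of many-body systems with deep learning. \emph{Science} 365 (2019).
\bibitem[RF26]{RF} Z. U. Rehman and G. Friesecke. Sampling Boltzmann distributions via normalizing flow approximation of transport maps. arXiv:2603.14258.
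\bibitem[RGNL21]{Roz} N. Rozen, A. Grover, M. Nickel and Y. Lipman. Moser Flow: divergence-based generative modeling on manifolds. \emph{NeurIPS}, 2021.
\bibitem[SDM26]{SDM} M. Sahraee-Ardakan, M. Delbracio and P. Milanfar. The geometry of noise: why diffusion models don't need noise conditioning. arXiv:2602.18428.
\bibitem[SJZH25]{Sun} Q. Sun, Z. Jiang, H. Zhao and K. He. Is noise conditioning necessary for denoising generative models? \emph{ICML}, 2025.
\bibitem[SSK+21]{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[SSME23]{Su} X. Su, J. Song, C. Meng and S. Ermon. Dual diffusion implicit bridges for image-to-image translation. \emph{ICLR}, 2023.
\bibitem[Str65]{St} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36 (1965).
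\bibitem[Wei80]{We} F. B. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. \emph{J. Funct. Anal.} 37 (1980).
\bibitem[XLT+23]{Xu} Y. Xu, Z. Liu, Y. Tian, S. Tong, M. Tegmark and T. Jaakkola. PFGM++: unlocking the potential of physics-inspired generative models. \emph{ICML}, 2023.
\end{thebibliography}

\end{document}
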